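# Neural Network Approximation: One Sweep Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Shen, Yang, and Zhang that Floor-Exponential-Step (FLES) networks with three hidden layers and width $\max\{d,N\}$ approximate every $f\in C([0,1]^d)$ within $2\omega_f(2\sqrt d)2^{-N}+\omega_f(2\sqrt d\,2^{-N})$. The network formula, the range of the weights, and the closed domain are those of the original statement. The proof needs no extension of $f$, no auxiliary theorem, and no bit extraction lemma. It rests on one observation: a shift by $\frac12$ flips the last activation function, so the cells of the domain can be fitted one at a time, in decreasing order of their addresses. With a few more lines, the same argument halves the error bound, and the halved bound is attained for all $d$ and $N$.

## 1. Introduction

This paper revisits the approximation of continuous functions by networks with three hidden layers and shows that their exponential rate follows from back substitution. Shen et al. (2020b) obtained a root-exponential rate in the depth by combining the floor function with ReLU. Shen et al. (2021) then obtained an exponential rate in the width with FLES networks, whose activation functions are

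$$
\sigma_1(t):=\lfloor t\rfloor,\qquad \sigma_2(t):=2^t,\qquad 
\sigma_3(t):=\begin{cases}0,& t-\lfloor t\rfloor<\frac12,\\ 1,& t-\lfloor t\rfloor\ge\frac12.\end{cases}
$$

Their main theorem measures the error by the modulus of continuity

$$
\omega_f(r):=\sup\big\{|f(\mathbf x)-f(\mathbf y)|:\ \mathbf x,\mathbf y\in[0,1]^d,\ \|\mathbf x-\mathbf y\|_2\le r\big\}.
$$

**Theorem 1.1** (Shen et al., 2021, Theorem 1.1). *Let $f\in C([0,1]^d)$ and $N\in\mathbb N^+$. There are $a_1,\dots,a_N\in[0,\frac12)$ for which the function*

$$
\phi(\mathbf x)=2\omega_f(2\sqrt d)\sum_{j=1}^N2^{-j}\sigma_3\bigg(a_j\cdot\sigma_2\Big(1+\sum_{i=1}^d2^{(i-1)N}\sigma_1(2^{N-1}x_i)\Big)\bigg)+f(\mathbf 0)-\omega_f(2\sqrt d)
\tag{1}
$$

*satisfies*

$$
|\phi(\mathbf x)-f(\mathbf x)|\le 2\omega_f(2\sqrt d)2^{-N}+\omega_f(2\sqrt d\,2^{-N})\quad\text{for all }\mathbf x\in[0,1]^d.
$$

Formula (1) is a network whose hidden layers have $d$, $1$, and $N$ neurons. Our main contribution is a proof of Theorem 1.1 in three short paragraphs, which relies on no cited result. Changing one choice in that proof gives the sharp form of the theorem.

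**Theorem 1.2.** *In Theorem 1.1, the weights $a_1,\dots,a_N\in[0,\frac12)$ can be chosen so that, for all $\mathbf x\in[0,1]^d$,*

$$
|\phi(\mathbf x)-f(\mathbf x)|\le \omega_f(2\sqrt d)2^{-N}+\tfrac12\omega_f(2\sqrt d\,2^{-N})\le\omega_f(2\sqrt d\,2^{-N}).
$$

*For $f(\mathbf x)=\|\mathbf x\|_2$ and any $d$ and $N$, these two bounds coincide, and no real $a_1,\dots,a_N$ in (1) give a smaller uniform error.*

In particular, if $f$ is Hölder continuous, with $\omega_f(r)\le\lambda r^\alpha$, the error is at most $\lambda(2\sqrt d)^\alpha2^{-\alpha N}$. This is one third of the bound in Corollary 1.2 of Shen et al. (2021).

Section 2 interprets the argument and compares it with earlier ones. Section 3 contains the proofs, and Sections 3.1 and 3.2 alone suffice for Theorem 1.1. Section 4 treats other activation functions, and Section 5 concludes.

## 2. Discussion

We first explain why the argument works and then place it in the literature.

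### 2.1. Further interpretation of the proof

The network assigns an integer address $n$ to each small cell of the cube. On that cell, the $j$-th neuron of the last hidden layer outputs $\sigma_3(2^na_j)$. Prescribing these outputs imposes exponentially many conditions on the single unknown $a_j$. However, the conditions form a triangular system: the one at address $n$ can be corrected without touching those at larger addresses. Such a system is solved from the last equation to the first. We never need a formula for the solution, and we never evaluate $\sigma_3$ at any point.

Since $f$ is only sampled inside its domain, the same proof covers an arbitrary bounded set $E$. Let $\omega_f^E$ be defined like $\omega_f$, with $E$ in place of $[0,1]^d$. The next statement contains Corollary 2.3 of Shen et al. (2021), which was derived there from an extension lemma.

**Corollary 2.1.** *Let $R>0$, $\mathbf z\in E\subseteq[-R,R]^d$, and $N\in\mathbb N^+$. Let $f:E\to\mathbb R$ be bounded and put $M=\omega_f^E(3R\sqrt d)$. There are $a_1,\dots,a_N\in[0,\frac12)$ for which*

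$$
\phi(\mathbf x)=2M\sum_{j=1}^N2^{-j}\sigma_3\bigg(a_j\cdot\sigma_2\Big(1+\sum_{i=1}^d2^{(i-1)N}\sigma_1\big(2^N\tfrac{x_i+R}{3R}\big)\Big)\bigg)+f(\mathbf z)-M
$$

*satisfies $|\phi-f|\le 2M2^{-N}+\omega_f^E(3R\sqrt d\,2^{-N})$ on $E$.*

### 2.2. Discussion on the literature

The architecture is due to Shen et al. (2021), and so is the plan of addressing cells and fitting one quantized value on each. Their proof has three parts.

1. A bit extraction proposition (their Proposition 3.2) stores a bit string in a number $a$. It recovers the bits by splitting $2^na$ into an integer, a leading bit, and a tail, and then estimating the tail.
2. A five-step construction (their Theorem 3.1) normalizes $f$ and approximates it on the half-open cube $[0,1)^d$.
3. A modulus-preserving extension of $f$ to $\mathbb R^d$, quoted from Shen et al. (2020a, Lemma 4.2), and a rescaling carry the result to the closed cube.

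Later papers follow the same plan for other networks. Yarotsky (2021) addresses the closed cube directly, using a base large enough for the faces $x_i=1$ to receive their own addresses. Beknazaryan (2021) and Cheng et al. (2026) do the same. Step 1 below is this device, for which the base $2^N$ in (1) is already large enough. It disposes of part 3, and we claim no novelty for it.

Our proof differs from these works in how the values are fitted, as Table 1 shows. Several of them reach arbitrary accuracy with a fixed size, but their theorems concern networks other than (1).

| Paper | Network | Tool for fitting the cell values |
|---|---|---|
| Shen et al. (2021) | (1) | bit extraction with a tail estimate |
| Jiao et al. (2021) | ReLU, sine, $2^t$ | bit extraction with a tail estimate |
| Yarotsky (2021) | floor and an analytic function | density of irrational windings |
| Beknazaryan (2021) | floor and a special activation | effective Kronecker theorem |
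| Fan et al. (2026) | floor, rectified powers, reciprocal | Chinese remainder theorem |
| Cheng et al. (2026) | floor and exponential | digit extraction from one integer |
| this paper | (1) | $\sigma_3(t+\frac12)=1-\sigma_3(t)$ |

*Table 1: Fitting arguments in related constructions.*

The shortest proof of Theorem 1.1 that we can assemble from this literature combines Yarotsky's addresses with parts 1 and 2. That proof still encodes a table of bits in the weights and then verifies that the network decodes it. Steps 2 and 3 below replace both the encoding and its verification by the identity in the last row of Table 1. They also need no normalization, and hence no separate case for constant $f$.

The underlying facts are classical. Bit extraction in networks goes back to Bartlett et al. (1998). The maps $a\mapsto1-2\sigma_3(2^na)$ are the Rademacher functions, which are well known to realize every finite sign pattern; see Anthony and Bartlett (1999, Lemma 7.2) for the version with the sine. Back substitution is of course standard too. For $\sigma_3$ it produces the same weights as digit encoding of the same table would, so the precision they require is unchanged. What is simplified is the proof that suitable weights exist.

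## 3. Theoretical Analysis

We fix notation in Section 3.1, prove Theorem 1.1 in Section 3.2, and adapt that proof to the other two statements in Section 3.3.

### 3.1. Notations

- Put $M:=\omega_f(2\sqrt d)$, $h:=2M2^{-N}$, and $w:=\omega_f(2\sqrt d\,2^{-N})$. The bound in Theorem 1.1 is $h+w$.

- The *address* of $\mathbf x\in[0,1]^d$ is the positive integer $k(\mathbf x):=1+\sum_{i=1}^d2^{(i-1)N}\lfloor2^{N-1}x_i\rfloor$. The *cells* are the finitely many nonempty sets $Q_n:=\{\mathbf x\in[0,1]^d:k(\mathbf x)=n\}$.

- With this notation, (1) says that $\phi$ is constant on each cell:

$$
\phi=f(\mathbf 0)-M+h\sum_{j=1}^N2^{N-j}\sigma_3(2^na_j)\quad\text{on }Q_n.
\tag{2}
$$

- The *levels* are the numbers $f(\mathbf 0)-M+\ell h$ for $\ell=0,1,\dots,2^N-1$. They run from $f(\mathbf 0)-M$ to $f(\mathbf 0)+M-h$ in steps of $h$.

### 3.2. Proof of Theorem 1.1

*Proof.* **Step 1: On each cell, $f$ stays within $h+w$ of some level.**

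The integers $\lfloor2^{N-1}x_i\rfloor$ lie in $[0,2^N)$, so they are the base-$2^N$ digits of $k(\mathbf x)-1$. Two points $\mathbf x,\mathbf y$ of one cell therefore share these integers. Hence $|x_i-y_i|<2^{1-N}$ for all $i$, and $|f(\mathbf x)-f(\mathbf y)|\le w$. Fix $\mathbf y$ in the cell. Since $|f(\mathbf y)-f(\mathbf 0)|\le M$, some level is within $h$ of $f(\mathbf y)$, and thus within $h+w$ of $f$ on the whole cell.

**Step 2: Whatever the current weights, $\phi$ can be set to any level on $Q_n$ without changing it on any $Q_m$ with $m>n$.**

The function $\sigma_3$ takes values in $\{0,1\}$ and satisfies $\sigma_3(t+\frac12)=1-\sigma_3(t)$, so it has period $1$. Adding $2^{-n-1}$ to $a_j$ adds $\frac12$ to $2^na_j$ and adds an integer to $2^ma_j$ for each $m>n$. This flips $\sigma_3(2^na_j)$ and preserves $\sigma_3(2^ma_j)$. By doing so for a suitable set of indices $j$, we can give the $N$ bits in (2) any pattern. The sum in (2) can thus be made any of $0,1,\dots,2^N-1$.

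**Step 3: Sweep.**

Start from $a_1=\dots=a_N=0$ and visit the cells in decreasing order of address. At each cell, use Step 2 to set $\phi$ to the level found in Step 1. Later visits preserve this value, so at the end $|\phi-f|\le h+w$ on every cell. Each $a_j$ is then a finite, possibly empty, sum of distinct terms from $\frac14,\frac18,\frac1{16},\dots$, so $a_j\in[0,\frac12)$. $\square$

### 3.3. Proof of Theorem 1.2 and Corollary 2.1

Steps 2 and 3 realize any assignment of levels to cells. For the remaining statements, only Step 1 has to be revisited.

*Proof of Theorem 1.2.* Cut the segment between any two points of the cube into $2^{N-1}$ equal pieces. Each piece has length at most $2\sqrt d\,2^{-N}$, so $M\le2^{N-1}w$, that is, $h\le w$. Consequently

$$
h\le\tfrac12(h+w)\le w,
$$

and it suffices to find, for each cell, a level within $\frac12(h+w)$ of $f$ on that cell.

Let $c$ be the average of the infimum and the supremum of $f$ on the cell. Then $|c-f(\mathbf 0)|\le M$, and Step 1 gives $|f-c|\le w/2$ on the cell. Let $T:=f(\mathbf 0)+M-h$ be the top level. If $c\le T$, some level is within $h/2$ of $c$, and we choose it. If $c>T$, we choose $T$, because then $-w/2\le f-T\le h$ on the cell. This proves the upper bounds.

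For $f(\mathbf x)=\|\mathbf x\|_2$ we have $\omega_f(r)=\min\{r,\sqrt d\}$, so $M=\sqrt d$ and $h=w=2\sqrt d\,2^{-N}$. For all real weights, (2) gives $\phi\le T=\sqrt d-h$. Since $f(1,\dots,1)=\sqrt d$, the error at that corner is at least $h$, the common value of the two bounds. $\square$

*Proof of Corollary 2.1.* Put $h=2M2^{-N}$ and $w=\omega_f^E(3R\sqrt d\,2^{-N})$. In Section 3.1, replace the cube by $E$, the value $f(\mathbf 0)$ by $f(\mathbf z)$, and the digits $\lfloor 2^{N-1}x_i\rfloor$ by $\lfloor2^N\frac{x_i+R}{3R}\rfloor$. The new digits lie in $[0,2^N)$ because $\frac{x_i+R}{3R}\in[0,\frac23]$. Points of one cell then differ by less than $3R2^{-N}$ in each coordinate, so $f$ varies by at most $w$ on a cell. Also $|f-f(\mathbf z)|\le M$, since $E$ has diameter at most $2R\sqrt d$. Thus Step 1 holds, and Steps 2 and 3 are unchanged. $\square$

## 4. Approximation with other activation functions

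The sweep uses less about $\sigma_3$ than bit extraction does, so it proves more.

**Theorem 4.1.** *Let $\tau_1,\dots,\tau_N:\mathbb R\to\{0,1\}$ satisfy $\tau_j(t+\frac12)=1-\tau_j(t)$ for all $t$. Theorems 1.1 and 1.2 and Corollary 2.1 remain true when $\sigma_3$ is replaced by $\tau_j$ in the $j$-th summand of $\phi$.*

*Proof.* Section 3 uses no other property of $\sigma_3$, and Step 2 treats each $j$ separately. $\square$

Each $\tau_j$ may be an arbitrary $\{0,1\}$-valued function on $[0,\frac12)$. For example, the choice $\tau_j(t)=\sigma_3(t+b_j)$ shows that the biases of the last hidden layer can be frozen at any real values.

The usual encoding $a=\sum_n\theta_n2^{-n-1}$ of bits $\theta_n$ fails in this generality. For $\tau(t)=\sigma_3(t+\frac14)$ and $(\theta_1,\theta_2)=(0,1)$, it gives $a=\frac18$ and $\tau(2a)=1\ne\theta_1$. The sweep succeeds because it corrects each cell after all the changes that could affect that cell have been made.

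## 5. Conclusion

The three-hidden-layer theorem of Shen, Yang, and Zhang follows from two facts: points with the same address are close, and the output at one address can be set to any level without disturbing larger addresses. One sweep through the addresses then proves the theorem as originally stated. The same sweep gives the sharp bound for the network (1), covers arbitrary bounded domains, and allows any $\{0,1\}$-valued last activation that is flipped by a shift of $\frac12$.
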